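# Row-wise Restarts and the Worst-Case Cost of Globally Convergent Descent Methods for Large Sparse Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ nonlinear equations in $n$ unknowns whose Jacobian matrix has Lipschitz constant $\overline L$ near the initial level set and an inverse bounded by $1/\underline J$ on this set. The best known global estimate is $O(h+\log\log(1/\varepsilon))$ function and Jacobian evaluations, where $h=\overline L\|f(x_1)\|/\underline J^2$. Suppose that the equations can be evaluated separately and that each unknown occurs in at most $c$ of them. We construct an Armijo-type method for which $h$ is replaced by $ch/\sqrt n$. The method needs neither $\overline L$ nor $\underline J$, and it admits inexact linear solves, numerical differentiation and intermediate quasi-Newton steps. It saves evaluations, but not linear solves. If the row and column counts, the condition number and $h/\sqrt n$ are bounded, a second method attains a fixed relative accuracy in $O(n\log n)$ operations in total. On this class, the Newton method with Armijo step halving can need a number of iterations of order $\sqrt n$.

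**Keywords**

Nonlinear equations, sparse Jacobian matrices, Armijo-type descent methods, partial restarts, global convergence, worst-case complexity

## 1 Introduction

Consider the system

$$f(x)=0, \tag{1.1}$$

where $f=(\varphi_1,\dots,\varphi_n)^T:\mathcal R^n\to\mathcal R^n$ is continuously differentiable with Jacobian matrix $J(x)$. The function $\varphi_k$ depends only on the variables with indices in a known set $\mathcal S_k$. We put $\mathcal C_j=\{k: j\in\mathcal S_k\}$ and

$$r=\max_k|\mathcal S_k|,\qquad c=\max_j|\mathcal C_j|.$$

Norms are Euclidean and spectral unless stated otherwise, and $f_i=f(x_i)$. For a starting point $x_1$ with $f_1\ne0$ and for $0<\overline\Delta\le\infty$, let

$$\mathcal L=\{x:\|f(x)\|\le\|f_1\|\},\qquad \mathcal D=\{x:\|x-y\|\le\overline\Delta\text{ for some }y\in\mathcal L\}.$$

Three assumptions will be used.

*A1:* $\|J(x)\|\le\overline J$ *for all* $x\in\mathcal D$.

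*A2:* $\|\nabla\varphi_k(y)-\nabla\varphi_k(x)\|\le\overline L\|y-x\|$ *for all* $x,y\in\mathcal D$ *and* $1\le k\le n$.

*A3:* $J(x)$ *is nonsingular and* $\|J^{-1}(x)\|\le1/\underline J$ *for all* $x\in\mathcal L$.

Assumption A2 holds, in particular, if $J$ has Lipschitz constant $\overline L$ on $\mathcal D$. We always suppose that $\overline L>0$ and $\overline L\,\overline\Delta\ge\underline J$, which can be arranged by enlarging $\overline L$, and we write

$$h=\overline L\|f_1\|/\underline J^2,\qquad \kappa=\overline J/\underline J.$$

As in [9, Section 3], $n$ evaluations of individual functions $\varphi_k$ count as one equivalent evaluation of $f$. Likewise, $n$ evaluations of individual rows count as one evaluation of $J$. Arithmetic is exact.

Lukšan and Vlček [9, Theorems 1 and 2] extended the global theory of inexact Newton methods [1], [5] to arbitrary Jacobian approximations by means of restarts. They assume A1, Lipschitz continuity of $J$, and A3 at the iterates. With step halving, their steplength estimate gives $\|f_i\|\le\overline\varepsilon$ after $O((\kappa^2+h)\log(\|f_1\|/\overline\varepsilon))$ iterations. The methods of Nesterov [11] and of Polyak and Tremba [13] need only

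$$O\big(1+h+\log_2\log_2(\|f_1\|/\overline\varepsilon)\big) \tag{1.2}$$

evaluations of $f$ and $J$. Yudin and Gasnikov [14] obtained this order for a further method. They also proved that the term $h$ is unavoidable for methods which evaluate complete linearizations and move in the span of the Jacobian rows. Their hard instance is a single equation in many unknowns.

To our knowledge, (1.2) is the best estimate available under these assumptions even for sparse systems. It deteriorates with the size of the problem, since $h$ is of order $\sqrt n$ when $\overline L$, $\underline J$ and the components of $f_1$ are of order one. The theory in [13] also covers the maximum norm, but in that norm A3 gives directly only the bound $\sqrt n/\underline J$ for the inverse.

We show that, under A2 and A3, estimate (1.2) can be replaced by

$$O\Big(1+\frac{c\,h}{\sqrt n}+\log_2\log_2(\|f_1\|/\overline\varepsilon)\Big). \tag{1.3}$$

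The leading term is smaller by the factor $\sqrt n/c$. It depends on the root mean square of the initial residual and not otherwise on $n$. No band structure and no bound on $\kappa$ are required.

The method follows an Euler polygon for Davidenko's equation [3] and restarts a row of the Jacobian approximation only when its own variables have moved far enough. Skipping rows whose arguments have hardly changed is familiar as "bypass" in circuit simulation [10]. Our way of counting restarts adapts Karmarkar's partial updating in linear programming [7]. Cyclic renewal of columns or rows was analysed locally in [8] and [15]. Periodic renewal of the whole matrix was analysed globally, for minimization problems, in [4]. None of these works gives (1.3).

Section 2 contains the method and the proof of (1.3). Section 3 presents a coordinate method which, for well-conditioned sparse systems, also reduces the total arithmetic cost. Section 4 gives test problems on which the Armijo–Newton method provably needs a number of iterations growing with $n$.

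## 2 Polygonal descent methods

Let $P_k$ be the orthogonal projector onto the span of the unit vectors $e_j$, $j\in\mathcal S_k$. By the definition of $c$ and the Cauchy–Schwarz inequality,

$$\sum_{k=1}^n\|P_kv\|^2\le c\|v\|^2,\qquad \sum_{k=1}^n\|P_kv\|\le\sqrt{nc}\,\|v\|. \tag{2.1}$$

If the $k$-th row $E_k$ of a matrix $E$ is supported in $\mathcal S_k$ for every $k$, then $|E_kv|\le\|E_k\|\|P_kv\|$, and so

$$\|E\|\le\sqrt c\,\max_k\|E_k\|. \tag{2.2}$$

To *evaluate row $k$ at $y$* with a difference $\delta>0$ means to compute the quotients $(\varphi_k(y+\delta e_j)-\varphi_k(y))/\delta$, $j\in\mathcal S_k$, the other entries being zero. For $\delta=0$ it means to compute $\nabla\varphi_k(y)^T$.

**Definition 1** *Let $f(x)\ne0$, $0<\alpha\le1$, $0\le\omega<1$ and $\gamma\ge0$. Put*

$$N=\big\lceil\sqrt{n/c}\,\big\rceil,\qquad \tau=\alpha/N,\qquad \delta=\gamma\tau\|f(x)\|/\sqrt r.$$

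*A polygonal step from $x$ is a sequence $y_0,\dots,y_N$ constructed by the following rules.*

*D1: Set $y_0=x$, evaluate all rows of $A_0$ at $y_0$, and set the counters $\sigma_1,\dots,\sigma_n$ to zero.*

*D2: For $0\le l<N$, set $y_{l+1}=y_l+\tau s_l$, where*

$$\|A_ls_l+f(x)\|\le\omega\|f(x)\|. \tag{2.3}$$

*The step may be abandoned only if $A_l$ is singular.*

*D3: If $l+1<N$, increase each $\sigma_k$ by $\|P_ks_l\|/\|s_l\|$. If now $\sigma_k\ge1$, evaluate row $k$ of $A_{l+1}$ at $y_{l+1}$ and reset $\sigma_k$ to zero. Otherwise copy this row from $A_l$.*

The right-hand side in (2.3) is the same for all $l$, and $s_l\ne0$ because $\omega<1$. For $c=n$ we have $N=1$ and recover the usual damped Newton step.

**Lemma 1** *A polygonal step, completed or abandoned, evaluates at most $2n$ rows.*

**Proof** Rule D1 evaluates $n$ rows. By (2.1), the total amount added to the counters is at most $(N-1)\sqrt{nc}<n$. Each evaluation in D3 removes at least one unit from a counter. □

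The next lemma shows that, at this cost, the polygon obeys the error estimate of a Newton step for a problem whose Lipschitz constant is of order $c\overline L/\sqrt n$. Denote

$$\Lambda=\frac{5(3+\gamma\underline J)\sqrt c\,\overline L}{N\underline J^2}\le 5(3+\gamma\underline J)\frac{c}{\sqrt n}\,\frac{\overline L}{\underline J^2}. \tag{2.4}$$

**Lemma 2** *Let A2 and A3 hold, let $x\in\mathcal L$ and $u=\|f(x)\|>0$, and suppose that $\omega+\Lambda\alpha u\le1$. Then the polygonal step is completed, $\|y_N-x\|\le3\alpha u/\underline J$, and*

$$\|f(y_N)-(1-\alpha)f(x)\|\le\alpha(\omega+\Lambda\alpha u)u. \tag{2.5}$$

**Proof** Put $S=3u/\underline J$, $d=\tau S+\sqrt r\,\delta$ and $\vartheta=\sqrt c\,\overline Ld$. Then

$$\vartheta=\underline J\Lambda\alpha u/5\le\underline J/5,\qquad d\le\underline J/\overline L\le\overline\Delta. \tag{2.6}$$

We prove by induction on $l$ that $y_0,\dots,y_l$ exist, that $\|s_j\|\le S$ for $j<l$, and that

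$$\|f(y_j)-(1-j\tau)f(x)\|\le j\tau(\omega+\Lambda\alpha u)u,\qquad 0\le j\le l. \tag{2.7}$$

The case $l=0$ is trivial, and the case $l=N$ gives the lemma. Suppose that the claim holds for some $l<N$. Since $j\tau\le1$ and $\omega+\Lambda\alpha u\le1$, inequality (2.7) gives $y_0,\dots,y_l\in\mathcal L$.

(a) Let row $k$ of $A_l$ have been evaluated last at $y_m$, $m\le l$. Its counter equals $\sum_{j=m}^{l-1}\|P_ks_j\|/\|s_j\|$ and is less than one. Hence

$$\|P_k(y_l-y_m)\|\le\tau\sum_{j=m}^{l-1}\|P_ks_j\|\le\tau S.$$

The point $z=y_l+P_k(y_m-y_l)$ therefore lies in $\mathcal D$. Since $P_kz=P_ky_m$, we have $\nabla\varphi_k(z)=\nabla\varphi_k(y_m)$, and A2 yields

$$\|\nabla\varphi_k(y_m)-\nabla\varphi_k(y_l)\|\le\overline L\tau S.$$

If $\delta>0$, then $y_m\in\mathcal L$ and $\delta\le\overline\Delta$ imply that each difference quotient has error at most $\overline L\delta/2$. In both cases, every row of $A_l-J(y_l)$ has norm at most $\overline Ld$. By (2.2),

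$$\|A_l-J(y_l)\|\le\vartheta. \tag{2.8}$$

(b) It follows from A3, (2.6) and (2.8) that $\|A_lv\|\ge(4/5)\underline J\|v\|$ for all $v$. Thus $s_l$ exists, and (2.3) gives $\|s_l\|\le5(1+\omega)u/(4\underline J)\le S$.

(c) The segment from $y_l$ to $y_{l+1}$ has length at most $\tau S\le d$, so it lies in $\mathcal D$. On this segment, $\|J(y)-J(y_l)\|\le\sqrt c\,\overline L\|y-y_l\|$ by A2 and (2.2). Consequently,

$$\|f(y_{l+1})-f(y_l)-\tau J(y_l)s_l\|\le\tfrac12\sqrt c\,\overline L\tau^2S^2\le\tfrac12\vartheta\tau S.$$

Together with (2.3), (2.8) and (2.6), this gives

$$\|f(y_{l+1})-f(y_l)+\tau f(x)\|\le\tau\omega u+\tfrac32\vartheta\tau S=\tau\big(\omega+\tfrac9{10}\Lambda\alpha u\big)u.$$

Adding (2.7) for $j=l$, we obtain (2.7) for $j=l+1$. □

The constant $\Lambda$ is unknown in practice, so $\alpha$ is found by backtracking. As in the adaptive method of [13], the quantity passed from one iteration to the next is $b=\alpha\|f_i\|$.

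**Algorithm 1**

**Data:** $0<\rho<1$, $0\le\overline\omega<1$, $\gamma\ge0$, $\overline\varepsilon\ge0$.

**Step 1:** *Start.* Compute $f_1$. Set $b_0:=\|f_1\|/2$ and $i:=1$.

**Step 2:** *Stopping test.* If $\|f_i\|\le\overline\varepsilon$, stop. Otherwise set $b:=\min(2b_{i-1},\|f_i\|)$ and $\omega_i:=\min(\overline\omega,\|f_i\|/\|f_1\|)$.

**Step 3:** *Trial.* Make a polygonal step from $x_i$ with $\alpha=b/\|f_i\|$ and $\omega=\omega_i$.

**Step 4:** *Armijo test.* If the step was completed and

$$\|f(y_N)\|\le(1-\rho(1-\overline\omega)\alpha)\|f_i\|, \tag{2.9}$$

set $b_i:=b$ and $z_i:=y_N$. Otherwise halve $b$ and return to Step 3.

**Step 5:** *Optional improvement.* Choose any $x_{i+1}$ with $\|f(x_{i+1})\|\le\|f(z_i)\|$, for example $x_{i+1}=z_i$. Increase $i$ by one and return to Step 2.

In the two theorems below we use the notation

$$u_i=\|f_i\|,\qquad\theta=\rho(1-\overline\omega),\qquad\beta=(1-\rho)(1-\overline\omega)/\Lambda.$$

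**Theorem 1** *Let A2 and A3 hold and let $\overline\varepsilon=0$. Then every iteration of Algorithm 1 uses finitely many trials. Either the algorithm stops at a solution, or $u_i\to0$ Q-quadratically. In the latter case, if $\|x_{i+1}-z_i\|=O(u_i)$, then $x_i\to x^\star$ with $f(x^\star)=0$.*

**Proof** (a) All iterates lie in $\mathcal L$. If $b\le\beta$, then $\omega_i+\Lambda b\le1-\theta$. Lemma 2 applies and gives $\|f(y_N)\|\le(1-\theta\alpha)u_i$, which is (2.9). Thus every trial with $b\le\beta$ is accepted, and the backtracking is finite.

(b) Let $b_i^1$ be the first value of $b$ in iteration $i$. We claim that

$$b_i^1\ge\min(u_i,\beta),\qquad b_i\ge\min(u_i,\beta/2). \tag{2.10}$$

The first inequality holds for $i=1$ because $b_1^1=u_1$. It implies the second, since either $b_i=b_i^1$, or the value $2b_i$ was rejected and hence exceeds $\beta$. The second inequality gives in turn $b_{i+1}^1\ge\min(2u_i,\beta,u_{i+1})=\min(u_{i+1},\beta)$.

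(c) If $u_i>\beta$, then (2.9) and (2.10) give

$$u_{i+1}\le u_i-\theta b_i\le u_i-\theta\beta/2. \tag{2.11}$$

This can occur only finitely often. If $u_i\le\beta$, the first trial has $\alpha=1$ by (2.10), and it is accepted by (a). Using (2.9), Lemma 2 and $\omega_i\le u_i/u_1$, we get

$$u_{i+1}\le(1-\theta)u_i,\qquad u_{i+1}\le(\Lambda+1/u_1)u_i^2,\qquad\|z_i-x_i\|\le3u_i/\underline J. \tag{2.12}$$

Hence $\sum u_i<\infty$ and the convergence of $u_i$ is Q-quadratic. Under the additional hypothesis, $\sum\|x_{i+1}-x_i\|<\infty$. The iterates then have a limit, which solves (1.1) by continuity. □

**Theorem 2** *Let A2 and A3 hold and let $0<\overline\varepsilon\le\|f_1\|/2$. Then Algorithm 1 stops after at most*

$$T=\frac{25(3+\gamma\underline J)}{\rho(1-\rho)(1-\overline\omega)^2}\,\frac{c\,h}{\sqrt n}+\frac2\theta+2+\log_2\log_2\frac{\|f_1\|}{\overline\varepsilon} \tag{2.13}$$

*trials, rejected ones included. If $\gamma=0$, Steps 3 and 4 use altogether at most $T$ evaluations of $f$ and $2T$ equivalent evaluations of $J$. If $\gamma>0$, they use no derivatives and at most $(2r+3)T$ equivalent evaluations of $f$.*

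**Proof** (a) Let $K$ be the number of executed iterations with $u_i>\beta$. These iterations come first, and $K\le2u_1/(\theta\beta)$ by (2.11). If iteration $i$ uses $j_i$ trials, then $b_i\le2^{2-j_i}b_{i-1}$. For $K\ge1$ we have $b_K\ge\beta/2$ by (2.10), so that

$$\sum_{i=1}^Kj_i\le2K+\log_2\frac{b_0}{b_K}\le2K+\log_2\frac{u_1}\beta\le\frac{5u_1}{\theta\beta}.$$

By (2.4), this does not exceed the first term of (2.13).

(b) Every later iteration uses one trial. Put $q_i=(\Lambda+1/u_1)u_i$. If $u_i\le\beta$, then $q_i\le2$, and (2.12) gives $q_{i+1}\le\min((1-\theta)q_i,q_i^2)$. After $\lceil2/\theta\rceil$ such iterations we have $q_i\le2e^{-2}<1/2$. After $k$ further iterations we have $u_i/u_1\le q_i\le2^{-2^k}$. The choice $k=\lceil\log_2\log_2(u_1/\overline\varepsilon)\rceil$ completes the proof of (2.13).

(c) By Lemma 1, a trial evaluates at most $2n$ rows, and (2.9) needs one value of $f$. For $\gamma>0$, a row costs at most $r+1$ scalar evaluations. □

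We add four comments on these results.

1) For fixed $\rho$ and $\overline\omega$, and for $\gamma\le1/\underline J$, the number $T$ has the order (1.3). Full steps are accepted as soon as $u_i\le\beta$. This threshold is at least of order $(\sqrt n/c)\underline J^2/\overline L$, compared with $\underline J^2/\overline L$ in [13].

2) Step 5 may consist of the Newton-like iterations of [9], continued until the accuracy is reached or a restart is requested. The polygonal step then serves as the restart. Each accepted Newton-like iteration reduces the residual by a fixed factor, so at most $O(\log(u_1/\overline\varepsilon))$ accepted iterations are added. If their matrices have uniformly bounded inverses, as in [9, Theorem 1], their steps are dominated by a geometric series and $\|x_{i+1}-z_i\|=O(u_i)$.

3) Assumption A1 is not used. Assumption A3 is stated on all of $\mathcal L$, whereas [9] states it at the iterates. The proofs use it only at the generated vertices $y_l$ which lie in $\mathcal L$.

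4) For bounded $r$, $c$ and $h/\sqrt n$, halving the residual costs $O(n)$ scalar evaluations. No deterministic method has a better order. Indeed, take $\varphi_k(x)=1\pm e_k^Tx$ and $x_1=0$. If fewer than $n/2$ of these functions have been examined, the remaining signs can be chosen so that $\|f\|\ge\sqrt{n/2}>\|f_1\|/2$ at the returned point.

## 3 A coordinate descent method

Algorithm 1 may solve $NT$ linear systems, and the leading term of this number is of order $\sqrt c\,h$. It therefore does not improve the linear algebra cost of the Newton method. For well-conditioned systems, this cost can be avoided by changing one variable at a time.

Let $F(x)=\|f(x)\|^2/2$. For $x\in\mathcal L$, put $a_j=J(x)e_j$ and $g_j=a_j^Tf(x)$. Let $t_j$ be the first of the numbers $t=-2^{-m}g_j/\|a_j\|^2$, $m=0,1,\dots$, which satisfies

$$F(x+te_j)-F(x)\le tg_j/2, \tag{3.1}$$

and put $d_j=F(x)-F(x+t_je_j)$.

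**Algorithm 2**

**Step 1:** *Start.* Set $x:=x_1$. Compute $F(x)$ and all pairs $(t_j,d_j)$, and store the pairs in a heap ordered by $d_j$.

**Step 2:** *Descent.* If $2F(x)\le\overline\varepsilon^2$, stop. Otherwise choose $j$ with the largest $d_j$, set $x:=x+t_je_j$, and subtract $d_j$ from the stored value of $F$.

**Step 3:** *Local update.* Recompute $(t_l,d_l)$ for $l\in\bigcup_{k\in\mathcal C_j}\mathcal S_k$ and return to Step 2.

The pair $(t_l,d_l)$ depends only on the functions $\varphi_k$, $k\in\mathcal C_l$. Hence the pairs not recomputed in Step 3 remain valid.

Selection by the greatest improvement and the use of a heap are known [2], [12]. So is linear convergence of greedy coordinate descent under gradient dominance [6]. That analysis uses one curvature bound for all coordinates, which here leads to $O(n(\kappa^2+h)\log(\|f_1\|/\overline\varepsilon))$ iterations for fixed $c$. The gain below comes from averaging the local curvature bounds.

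**Theorem 3** *Let A1–A3 hold and let $0<\overline\varepsilon\le\|f_1\|/2$. Then Algorithm 2 stops after at most*

$$1+4n\kappa^2\ln(\|f_1\|/\overline\varepsilon)+4(r+1)\sqrt n\,h \tag{3.2}$$

*iterations. If $r$ and $c$ are fixed, and a value or a partial derivative of one $\varphi_k$ costs one operation, the total number of operations is*

$$O\Big(n\Big(\kappa^2\log\frac{\|f_1\|}{\overline\varepsilon}+\frac h{\sqrt n}\Big)\log(n+\kappa+h)\Big).$$

**Proof** (a) Let $x\in\mathcal L$ and $u=\|f(x)\|>0$. Put

$$p_j=\sum_{k\in\mathcal C_j}|\varphi_k(x)|,\qquad\Phi_j=\overline J^2+\overline Lp_j+\overline L|g_j|/\underline J.$$

For $|t|\le\overline\Delta$, the vector $v=f(x+te_j)-f(x)$ satisfies $\|v\|\le\overline J|t|$. The components of $v-ta_j$ vanish outside $\mathcal C_j$ and are bounded in modulus by $\overline Lt^2/2$. Therefore

$$F(x+te_j)-F(x)=f(x)^Tv+\tfrac12\|v\|^2\le tg_j+\tfrac12t^2\Phi_j.$$

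Since $|g_j|/\Phi_j\le\underline J/\overline L\le\overline\Delta$, every trial value with $|t|\le|g_j|/\Phi_j$ satisfies (3.1). As $\|a_j\|^2\le\Phi_j$, we obtain $|t_j|\ge|g_j|/(2\Phi_j)$, and so

$$g_j^2\le4\Phi_jd_j. \tag{3.3}$$

Moreover, $\|a_j\|\ge\underline J$, $p_j\le\sqrt c\,u$ and $|g_j|\le\|a_j\|u$. The number of trial values is thus at most

$$2+\log_2(\Phi_j/\|a_j\|^2)\le2+\log_2\big(\kappa^2+(\sqrt c+1)h\big). \tag{3.4}$$

(b) Let $d=\max_jd_j$ and $g=J^T(x)f(x)$. We have $\sum_jp_j\le r\sqrt n\,u$ and $\sum_j|g_j|\le\sqrt n\|g\|$. Summation of (3.3) gives

$$\|g\|^2\le4d\big(n\overline J^2+r\sqrt n\,\overline Lu+\sqrt n\,\overline L\|g\|/\underline J\big).$$

Dividing by $\|g\|^2$ and using $\|g\|\ge\underline Ju$, we get

$$1\le d\Big(\frac{M_1}{u^2}+\frac{M_2}u\Big),\qquad M_1=4n\kappa^2,\quad M_2=4(r+1)\sqrt n\,\overline L/\underline J^2.$$

If $u_+$ is the next residual norm, then $d=(u^2-u_+^2)/2\le u(u-u_+)$. Hence $(M_1/u+M_2)(u-u_+)\ge1$. The concave function $M_1\ln u+M_2u$ therefore decreases by at least one in each iteration with $u_+>0$. Summing over all iterations except the last proves (3.2).

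(c) Step 1 computes $n$ pairs, and Step 3 computes at most $rc$ pairs. Each pair needs $O(c)$ operations per trial value and $O(\log n)$ heap operations. The operation count now follows from (3.2) and (3.4). □

## 4 Test problems

We show that the difference between (1.2) and (1.3) reflects the behaviour of the methods and not only their analysis. By the *Armijo–Newton method* we mean the iteration $x_{i+1}=x_i+\alpha_is_i$ with $s_i=-J^{-1}(x_i)f_i$. Here $\alpha_i$ is the first of the numbers $1,1/2,1/4,\dots$ such that

$$\|f(x_i+\alpha s_i)\|\le(1-\theta\alpha)\|f_i\|, \tag{4.1}$$

where $0<\theta<1$ is fixed.

**Theorem 4** *Let $n\ge2$ and $H=2^p$ with an integer $p\ge1$. There is a system with $r=c=2$, satisfying A1–A3 on all of $\mathcal R^n$ with $\overline J=63$, $\overline L=112$ and $\underline J=1/21$, and a point $x_1$ with $H\le\|f_1\|\le\sqrt2H$, for which the Armijo–Newton method gives*

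$$\|f_i\|\ge\|f_1\|/2,\qquad1\le i\le H/2+1.$$

*The same iterates arise if the maximum norm is used in (4.1).*

**Proof** (a) For $1\le i\le H/2+1$, put $\xi_i=H(1-1/H)^{i-1}$ and $\eta_i=(-1)^{i-1}$. Bernoulli's inequality gives $H/2\le\xi_i\le H$, so the distances between consecutive nodes $\xi_i$ lie in $[1/2,1]$. Let $\psi$ be the piecewise cubic Hermite interpolant with

$$\psi(\xi_i)=\eta_i,\qquad\psi'(\xi_i)=2H\eta_i/\xi_i,$$

continued by its tangents beyond the extreme nodes. Consider an interval with divided difference $D$, end slopes $m_0,m_1$ and relative coordinate $\lambda\in[0,1]$. There,

$$\psi'=6\lambda(1-\lambda)D+(1-\lambda)(1-3\lambda)m_0+\lambda(3\lambda-2)m_1.$$

Since $|D|,|m_0|,|m_1|\le4$, we get $|\psi'|\le14$ and, piecewise, $|\psi''|\le112$.

Let $w(\eta)$ equal $0$ for $|\eta|\le1$, $(|\eta|-1)^2$ for $1\le|\eta|\le3$, and $4|\eta|-8$ for $|\eta|\ge3$. For $x=(\xi,\eta,\zeta_3,\dots,\zeta_n)^T$, define

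$$\varphi_1=\xi+w(\eta),\qquad\varphi_2=\eta+15\,\mathrm{sign}(\eta)w(\eta)-\psi(\xi),\qquad\varphi_k=\zeta_k\quad(k\ge3).$$

The Jacobian matrix consists of an identity block and the block

$$B=\begin{bmatrix}1&w'\\-\psi'&1+15|w'|\end{bmatrix},\qquad\det B\ge1+|w'|.$$

As $|w'|\le4$, the Frobenius norms of $B$ and $B^{-1}$ are below $63$ and $21$, respectively. The gradients of $\varphi_1$ and $\varphi_2$ have Lipschitz constants $2$ and $112$. This verifies A1–A3.

(b) Put $x_i=(\xi_i,\eta_i,\xi_i/\sqrt n,\dots,\xi_i/\sqrt n)^T$. Substitution shows that the residual and the Newton direction at this point are

$$f_i=\xi_i(1,0,1/\sqrt n,\dots,1/\sqrt n)^T,\qquad s_i=-(\xi_i,2H\eta_i,\xi_i/\sqrt n,\dots,\xi_i/\sqrt n)^T.$$

Let $i\le H/2$ and $\alpha=m/H$ with $2\le m\le H$. At $x_i+\alpha s_i$ we have $|\eta|=2m-1$. Hence $w(\eta)=8m-12\ge2m$ and $\varphi_1\ge\xi_i+m$, so the maximum norm of $f$ increases. Furthermore, $\varphi_1^2$ increases by more than $2m\xi_i$, while $\sum_{k\ge2}\varphi_k^2$ decreases by at most $2\alpha\xi_i^2\le2m\xi_i$. Thus the Euclidean norm increases as well, and all these steplengths are rejected.

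The steplength $\alpha=1/H$ leads to $x_{i+1}$ with $f_{i+1}=(1-\alpha)f_i$, and it is accepted. The points $x_i$ are therefore the iterates, and $\|f_i\|/\|f_1\|=\xi_i/H\ge1/2$. □

This example also applies to Algorithm 1 of [9] with exact Jacobian matrices, exact linear solves, step halving, and parameters $\underline\rho\le1/2$ and $\underline j\le p$. Its test accepts and rejects the same steps. Each of these iterations uses $p+1$ trial points and so triggers a restart, whichever quasi-Newton update has been selected. Unless that algorithm stops with a failure, it produces the iterates above.

The initial residual in Theorem 4 has one large component. A polynomial dependence on $n$ persists without it.

**Theorem 5** *For infinitely many $n$ there is a system with $r=3$ and $c=2$, satisfying A1–A3 on $\mathcal R^n$ with constants independent of $n$, and a point $x_1$ with $\max_k|\varphi_k(x_1)|=1$, for which the Armijo–Newton method in the Euclidean norm needs $\Omega(n^{0.41})$ iterations to reach $\|f_i\|<1$.*

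**Proof** Attach unknowns $\zeta_\nu$ to the nodes of a complete binary tree of depth $q$, so that $n=2^{q+1}+1$ together with $\xi$ and $\eta$. Take the function $\zeta_\nu-1$ at each leaf, and $\zeta_\nu-\frac23(\zeta_{\nu'}+\zeta_{\nu''})$ at each inner node with children $\nu',\nu''$. The matrix of this linear subsystem is $I-G$ with $\|G\|=2\sqrt2/3<1$. Its solution has the root value $R=(4/3)^q$.

Let $q$ be large, and let $H$ be the power of two in $(R/2,R]$. Let $\chi$ equal $-H$ on $(-\infty,0]$ and $0$ on $[R,\infty)$, and let it be the cubic with zero end slopes in between. Then $|\chi'|\le3/2$ and $|\chi''|\le6$. Complete the system by $\varphi_1+\chi(\zeta_{\rm root})$ and $\varphi_2$, with $\varphi_1$ and $\varphi_2$ from Theorem 4. The Jacobian matrix is block triangular with diagonal blocks $B$ and $I-G$ and a bounded off-diagonal block. Hence A1–A3 hold with absolute constants.

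Start at $(\xi,\eta,\zeta)=(H,1,0)$. The residual is $-1$ at the leaves and zero elsewhere. Since $\chi'(0)=0$, the full Newton step solves the linear subsystem and leaves $\xi$ and $\eta$ unchanged. The new residual is $(H,0,\dots,0)^T$. This step is accepted for large $q$, because $H/2^{q/2}\to0$.

From then on $\zeta$ is constant, and part (b) of the preceding proof applies with the remaining residual components equal to zero. It gives $H/2>R/4$ further iterations with $\|f_i\|\ge H/2\ge1$. The assertion follows from $\log_2(4/3)>0.41$. □

We close with the conclusions that follow from these results, and with their limits.

1) Take $\sqrt n\le H<2\sqrt n$ and $\overline\varepsilon=\|f_1\|/4$ in Theorem 4. The Armijo–Newton method then needs $\Omega(\sqrt n)$ Jacobian evaluations and $\Omega(n^{3/2})$ operations. Algorithm 1 needs $O(1)$ equivalent evaluations, and Algorithm 2 needs $O(n\log n)$ operations. On the problems of Theorem 5, Algorithm 1 needs $O(\log\log n)$ equivalent evaluations.

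2) The improvement requires that the equations can be evaluated separately. Estimate (1.3) improves on (1.2) only when $c$ is small compared with $\sqrt n$.

3) For bounded $r$, $c$ and $h/\sqrt n$ and a fixed relative accuracy, the evaluation count of Algorithm 1 has the optimal order in $n$ among deterministic methods. We do not know whether its linear dependence on large values of $h/\sqrt n$ is optimal.

4) All statements concern the worst case in exact arithmetic. The algorithms have not been tested numerically.
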